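# A Shorter Convergence Proof of Adam and Adagrad with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence bounds of Défossez, Bottou, Bach and Usunier for Adam and Adagrad on smooth non-convex objectives with bounded stochastic gradients. One argument covers both algorithms, with and without heavy-ball momentum. It recovers all four bounds under the same assumptions, with right-hand sides divided by two. The normalized update satisfies a linear recursion whose random coefficients lie in the unit disk, and this controls the momentum along every trajectory. The only probabilistic estimate left concerns a single gradient and takes a few lines. We also show that a factor $1-\beta_1$ in the Adagrad step size, present in the original proof but missing from the original statement, cannot be omitted.

## 1 Introduction

Adagrad (Duchi et al., 2011; McMahan & Streeter, 2010) and Adam (Kingma & Ba, 2015) divide each coordinate of their update by the square root of a weighted sum of squared gradients. Défossez et al. (2022) proved explicit bounds for both methods on smooth non-convex objectives. Their bounds hold for every step size and depend only logarithmically on the stabilizing constant $\epsilon$. They give the rate $O(d\ln(N)/\sqrt N)$ for suitable parameters, with a dependency $O((1-\beta_1)^{-1})$ on the momentum parameter.

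The difficulty is that the numerator and the denominator of the update are correlated. With momentum, the numerator contains every past gradient. The original proof decorrelates each of them from the denominator, and then reorganizes the resulting double and triple sums.

We show that only the newest gradient needs to be decorrelated. The rest of the update is the previous update multiplied by a random factor. The deviations of this factor from a constant are bounded by a telescoping sum of logarithms, which is the same sum that already appears without momentum. The whole proof consists of two short lemmas and one weighted summation.

**Outline.** Section 2 fixes the setting and Section 3 reviews earlier proofs. Section 4 states the bounds, and Section 5 proves them in full, momentum included. Appendix A, which the proof does not use, concerns the normalization of the Adagrad step size.

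## 2 Setup

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$, and $u_{n,i}$ for coordinate $i$ of a vector $u_n$. The objective is $F:\mathbb R^d\to\mathbb R$. We observe i.i.d. copies $f_1,f_2,\dots$ of a random function $f$ with $\mathbb E[\nabla f(x)]=\nabla F(x)$ for all $x$. Expectation given $f_1,\dots,f_{n-1}$ is written $\mathbb E_{n-1}$.

### 2.2 Adaptive methods

Fix $\epsilon>0$, $0<\beta_2\le1$, $0\le\beta_1<\sqrt{\beta_2}$, and deterministic step sizes $\alpha_n>0$. Start from $x_0\in\mathbb R^d$ and $m_0=v_0=0$. With $g_n=\nabla f_n(x_{n-1})$ and all operations taken coordinate-wise, the iteration is

$$
m_n=\beta_1m_{n-1}+g_n,\qquad v_n=\beta_2v_{n-1}+g_n^2,\qquad x_n=x_{n-1}-\alpha_n\frac{m_n}{\sqrt{\epsilon+v_n}}. \tag{1}
$$

Let $\Omega_n=\big(\sum_{j=0}^{n-1}\beta_2^j\big)^{1/2}$. For $\alpha>0$, the two methods analyzed by Défossez et al. (2022, equations (A.2) and (A.3)) are

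$$
\text{Adagrad: }\ \beta_2=1,\ \ \alpha_n=\alpha(1-\beta_1);\qquad\quad
\text{Adam: }\ \beta_2<1,\ \ \alpha_n=\alpha(1-\beta_1)\Omega_n. \tag{2}
$$

As in that paper, Adam keeps the bias correction for $v_n$ but not the one for $m_n$. We use only the following property, shared by both choices:

$$
\alpha_n\text{ is non-decreasing and }\alpha_n/\Omega_n\text{ is non-increasing.} \tag{3}
$$

### 2.3 Assumptions

The assumptions are those of Défossez et al. (2022). There are constants $F_*$, $R\ge\sqrt\epsilon$ and $L$ such that, for all $x,y\in\mathbb R^d$,

$$
F(x)\ge F_*,\qquad \|\nabla f(x)\|_\infty\le R-\sqrt\epsilon\ \text{ a.s.},\qquad \|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|. \tag{4}
$$

In particular, $\|\nabla F(x)\|_\infty\le R$ and $v_{n,i}\le(R-\sqrt\epsilon)^2\Omega_n^2$ almost surely. Each $x_n$ is a bounded random vector, so all expectations below are finite.

## 3 Related work

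Ward et al. (2019) analyzed scalar Adagrad by replacing the denominator with a surrogate that does not depend on the current gradient, and bounding the accumulated error by a logarithm. Défossez et al. (2022) follow this plan, and so do we. Our surrogate replaces the current squared gradient by an upper bound. This choice appears in Hong & Lin (2024), and a similar one in Wang et al. (2023).

For momentum, the closest argument is that of Zou et al. (2019). They derive a one-step recursion for the expected inner product of the gradient and the update, with contraction factor $\beta_1/\sqrt{\beta_2}$. We borrow this idea. Their derivation compares the whole momentum vector with a surrogate denominator, and the resulting error terms give a higher power of $(1-\beta_1)^{-1}$. Défossez et al. (2022) lower that power by expanding the momentum and using one surrogate for each lag.

Another approach applies smoothness to an auxiliary sequence of iterates. Chen et al. (2019) and Zhou et al. (2018) do so, and use bounded gradients to pay for changes in the effective step size. We pay in the same way, but for relative changes, which sum to a logarithm rather than a negative power of $\epsilon$. Wang et al. (2023) build their auxiliary sequence from the factor $\beta_1/\sqrt{\beta_2}$. Hong & Lin (2024) write Adam as a heavy-ball method whose coefficient contains the ratio of consecutive denominators, as we do in (9). Estimates like those of Lemma 5.1 are standard in this literature.

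Zou et al., Wang et al., and Hong & Lin allow more general noise. Their conclusions are of a different form: respectively a $4/3$ moment, a first moment, and a high-probability bound. More recent work also widens the setting, for example to generalized smoothness (Jin et al., 2026) or to nonsmooth objectives (Liu, 2026).

Our contribution consists of two shortcuts, which we have not seen elsewhere. First, the random part of the momentum coefficient is charged directly to the logarithmic sum, with no surrogate. Second, the bias of the newest gradient is bounded through the inequality $|G|\le s\,\mathbb E_{n-1}|U|$ in Lemma 5.2. Neither step gives up any part of the descent term.

## 4 Main results

Fix an integer $N>\beta_1/(1-\beta_1)$. Let $\tau\in\{0,\dots,N-1\}$ be independent of the samples, with

$$
\mathbb P[\tau=j]\propto1-\beta_1^{N-j}. \tag{5}
$$

These weights sum to at least $\tilde N=N-\beta_1/(1-\beta_1)$. For $\beta_1=0$, the index $\tau$ is uniform and $\tilde N=N$. We set

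$$
q=\frac{\beta_1}{\sqrt{\beta_2}},\qquad \theta=\frac{1-\beta_1}{1-q},\qquad a=\frac{\alpha_N}{1-\beta_1},\qquad \Lambda=\ln\Big(1+\frac{R^2\Omega_N^2}{\epsilon}\Big)-N\ln\beta_2 .
$$

Note that $\beta_1\le q<1$.

### 4.1 Convergence bounds

**Theorem 1 (Convergence of Adam and Adagrad).** *Under (3) and (4), the iterates (1) satisfy*

$$
\mathbb E\|\nabla F(x_\tau)\|^2\le\frac{R\,\Omega_N}{\tilde N}\left(\frac{F(x_0)-F_*}{a}+dC\Lambda\right), \tag{6}
$$

*where*

$$
C=\theta R\Big(1+\frac{q}{\sqrt{1-q^2}}\Big)+\theta^2aL\Big(\frac12+\frac q{1-q}\Big).
$$

The next two corollaries are Theorems 1–4 of Défossez et al. (2022), with the same constants $E$ and with each right-hand side divided by two.

**Corollary 2 (Convergence of Adagrad).** *Under (4), Adagrad as defined in (2), with $0\le\beta_1<1$, satisfies*

$$
\mathbb E\|\nabla F(x_\tau)\|^2\le R\sqrt N\,\frac{F(x_0)-F_*}{\alpha\tilde N}+\frac{E\sqrt N}{2\tilde N}\ln\Big(1+\frac{NR^2}\epsilon\Big), \tag{7}
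$$

*where*

$$
E=\alpha dRL+\frac{12dR^2}{1-\beta_1}+\frac{2\alpha^2dL^2\beta_1}{1-\beta_1}.
$$

*If $\beta_1=0$, one may take $E=\alpha dRL+4dR^2$.*

**Corollary 3 (Convergence of Adam).** *Under (4), Adam as defined in (2), with $0\le\beta_1<\beta_2<1$, satisfies*

$$
\mathbb E\|\nabla F(x_\tau)\|^2\le R\,\frac{F(x_0)-F_*}{\alpha\tilde N}+\frac E{2\tilde N}\left(\ln\Big(1+\frac{R^2}{(1-\beta_2)\epsilon}\Big)-N\ln\beta_2\right), \tag{8}
$$

*where*

$$
E=\frac{\alpha dRL(1-\beta_1)}{(1-\beta_1/\beta_2)(1-\beta_2)}+\frac{12dR^2\sqrt{1-\beta_1}}{(1-\beta_1/\beta_2)^{3/2}\sqrt{1-\beta_2}}+\frac{2\alpha^2dL^2\beta_1}{(1-\beta_1/\beta_2)(1-\beta_2)^{3/2}}.
$$

*If $\beta_1=0$, one may take $E=\dfrac{\alpha dRL}{1-\beta_2}+\dfrac{4dR^2}{\sqrt{1-\beta_2}}$.*

### 4.2 Analysis of the bounds

**Impact of momentum.** For $\beta_1\le\beta_2$, inequality (13) below gives

$$
C\le\frac{3R}{\sqrt{1-\beta_1}}+\frac{10\,aL}{1-\beta_1}.
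$$

Thus (6) has no term in $L^2$, and its term in $R^2$ grows only as $(1-\beta_1)^{-1/2}$. Theorem 1 also covers $\beta_2\le\beta_1<\sqrt{\beta_2}$, a range that the original bound excludes.

**The Adagrad step size.** Theorem 3 of Défossez et al. (2022) is printed with $\alpha_n=\alpha$. Their appendix defines the method, and proves the theorem, with $\alpha_n=\alpha(1-\beta_1)$. We follow the appendix, because the printed version is false for $\beta_1$ close to 1 (Appendix A). Theorem 1 still applies to $\alpha_n=\alpha$, with $a=\alpha/(1-\beta_1)$.

**Almost sure bound on the gradient.** Our proof relies on the almost sure bound in (4). It does not address the variant sketched in Appendix A.7 of the original paper, which assumes less about the noise and bounds a lower moment.

## 5 Proofs

Let $G_n=\nabla F(x_{n-1})$. Define, coordinate-wise,

$$
w_n=\sqrt{\epsilon+v_n},\qquad u_n=\frac{m_n}{w_n},\qquad U_n=\frac{g_n}{w_n},\qquad r_n=\frac{\sqrt{\beta_2}\,w_{n-1}}{w_n}.
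$$

Then $x_n=x_{n-1}-\alpha_nu_n$ and $u_0=0$. In each coordinate, (1) gives

$$
u_n=q\,r_nu_{n-1}+U_n,\qquad\quad r_n^2+U_n^2=\frac{\beta_2\epsilon+v_n}{\epsilon+v_n}\le1. \tag{9}
$$

We measure errors by $\delta_n=\sum_i(1-r_{n,i}^2)$. By (9) and $0<r_{n,i}\le1$, it dominates both $\|U_n\|^2$ and $\sum_i(1-r_{n,i})$.

### 5.1 Technical lemmas

The first lemma involves no expectation.

**Lemma 5.1 (size of the updates).** *Almost surely,*

$$
\text{(a) }\ \sum_{n=1}^N\delta_n\le d\Lambda,\qquad
\text{(b) }\ \|u_n\|_\infty\le\frac1{\sqrt{1-q^2}}\ \text{ for all }n,\qquad
\text{(c) }\ \sum_{n=1}^N\|u_n\|^2\le\frac{d\Lambda}{(1-q)^2}.
$$

*Proof.* (a) In each coordinate, $1-r_n^2\le-\ln r_n^2=\ln w_n^2-\ln w_{n-1}^2-\ln\beta_2$. The sum over $n$ telescopes, with $w_0^2=\epsilon$ and $w_N^2\le\epsilon+R^2\Omega_N^2$.

(b) In each coordinate, (9) and Cauchy–Schwarz give $u_n^2\le(q^2u_{n-1}^2+1)(r_n^2+U_n^2)\le q^2u_{n-1}^2+1$. The claim follows by induction.

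(c) Let $S^2=\sum_{n=1}^N\|u_n\|^2$. By (9), part (a) and the triangle inequality in $\mathbb R^{Nd}$, we have $S\le qS+\sqrt{d\Lambda}$. ∎

The second lemma involves no momentum.

**Lemma 5.2 (the normalized gradient is almost a descent direction).** *For all $n\ge1$,*

$$
\mathbb E_{n-1}[G_n\cdot U_n]\ge\frac{\|G_n\|^2}{R\,\Omega_n}-R\,\mathbb E_{n-1}\|U_n\|^2 .
$$

*Proof.* Fix a coordinate $i$ and write $G,U,w$ for $G_{n,i},U_{n,i},w_{n,i}$. Let

$$
s=\sqrt{\epsilon+\beta_2v_{n-1,i}+(R-\sqrt\epsilon)^2}.
$$

Both $G$ and $s$ are determined by $f_1,\dots,f_{n-1}$. By (4), $w^2\le s^2\le w^2+R^2$, so $0\le s-w\le R$. Also $s^2\le\epsilon+(R-\sqrt\epsilon)^2\Omega_n^2\le R^2\Omega_n^2$.

Unbiasedness reads $G=\mathbb E_{n-1}[wU]$. It implies both $s\,\mathbb E_{n-1}[U]=G+\mathbb E_{n-1}[(s-w)U]$ and $|G|\le s\,\mathbb E_{n-1}|U|$. Therefore

$$
G\,\mathbb E_{n-1}[U]=\frac{G^2}s+\frac Gs\,\mathbb E_{n-1}[(s-w)U]\ \ge\ \frac{G^2}{R\,\Omega_n}-R\,\big(\mathbb E_{n-1}|U|\big)^2 .
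$$

Use $(\mathbb E_{n-1}|U|)^2\le\mathbb E_{n-1}[U^2]$ and sum over $i$. ∎

### 5.2 Proof of Theorem 1

**One iteration.** Let $1\le n\le N$. By (9),

$$
G_n\cdot u_n=G_n\cdot U_n+q\,G_n\cdot u_{n-1}-q\sum_i(1-r_{n,i})\,G_{n,i}\,u_{n-1,i}.
$$

Lemma 5.2 handles the first term. For the second, smoothness and $\alpha_{n-1}\le\alpha_N$ give

$$
G_n\cdot u_{n-1}\ge G_{n-1}\cdot u_{n-1}-L\alpha_N\|u_{n-1}\|^2 .
$$

For $n=1$ we set $G_0=0$, and both sides vanish. By Lemma 5.1(b), the sum in the third term is at most $R\delta_n/\sqrt{1-q^2}$.

Put $\varphi_n=\mathbb E[G_n\cdot u_n]$ and $K=R\big(1+q/\sqrt{1-q^2}\big)$. Taking expectations, we obtain

$$
\frac{\mathbb E\|G_n\|^2}{R\,\Omega_n}\le\varphi_n-q\varphi_{n-1}+\mathbb E\big[K\delta_n+qL\alpha_N\|u_{n-1}\|^2\big]. \tag{10}
$$

**Summation.** Let $c_n=\sum_{k=n}^Nq^{k-n}\alpha_k$, so that $c_n-qc_{n+1}=\alpha_n$ and $c_{N+1}=0$. By (3) and $q\ge\beta_1$,

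$$
c_n\le\frac{\alpha_N}{1-q}=\theta a,\qquad\quad
\frac{c_n}{\Omega_n}\ge\frac{\alpha_n}{\Omega_n}\sum_{k=n}^N\beta_1^{k-n}\ge\frac a{\Omega_N}\big(1-\beta_1^{N-n+1}\big). \tag{11}
$$

Smoothness gives $\alpha_nG_n\cdot u_n\le F(x_{n-1})-F(x_n)+\frac12L\alpha_N^2\|u_n\|^2$. Since $\varphi_0=0$, it follows that

$$
\sum_{n=1}^Nc_n(\varphi_n-q\varphi_{n-1})=\sum_{n=1}^N\alpha_n\varphi_n\le F(x_0)-F_*+\frac{L\alpha_N^2}2\,\mathbb E\sum_{n=1}^N\|u_n\|^2. \tag{12}
$$

Multiply (10) by $c_n$ and sum over $n$. Using (11), (12) and parts (a) and (c) of Lemma 5.1,

$$
\frac a{R\,\Omega_N}\sum_{n=1}^N\big(1-\beta_1^{N-n+1}\big)\,\mathbb E\|G_n\|^2
\le F(x_0)-F_*+d\Lambda\left(\frac{L\theta^2a^2}2+\theta aK+\frac{qL\theta^2a^2}{1-q}\right).
$$

The last parenthesis equals $aC$. By (5), the sum on the left is at least $\tilde N\,\mathbb E\|\nabla F(x_\tau)\|^2$. This proves (6). ∎

### 5.3 Proof of Corollaries 2 and 3

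It remains to compare constants. If $\beta_1\le\beta_2$, then $q^2\le\beta_1$. Hence

$$
\theta\le1+q\le2,\qquad
\frac q{1-q}=\frac{\theta q}{1-\beta_1}\le\frac{2\sqrt{\beta_1}}{1-\beta_1},\qquad
1+\frac q{\sqrt{1-q^2}}\le\frac{\sqrt2}{\sqrt{1-\beta_1}},
$$

and so

$$
C\le\frac{3R}{\sqrt{1-\beta_1}}+\theta^2aL\Big(\frac12+\frac{2\sqrt{\beta_1}}{1-\beta_1}\Big). \tag{13}
$$

For $\beta_1<\beta_2$, let $\kappa=(1-\beta_1)/(1-\beta_1/\beta_2)\ge1$. Since $q$ is the geometric mean of $\beta_1$ and $\beta_1/\beta_2$, we have $(1-q)^2\ge(1-\beta_1)(1-\beta_1/\beta_2)$, that is, $\theta^2\le\kappa$. Using $2aRL\sqrt{\beta_1}\le R^2+a^2L^2\beta_1$ in (13), we get

$$
2RC\le\kappa\Big(aRL+\frac{8R^2+2a^2L^2\beta_1}{1-\beta_1}\Big). \tag{14}
$$

**Adagrad.** Here $\kappa=1$, $a=\alpha$ and $\Omega_N=\sqrt N$. Thus (14) gives $2dRC\le E$, and (6) gives (7).

**Adam.** Here $a=\alpha\Omega_N$ and $\Omega_N^2\le1/(1-\beta_2)$. Thus (14) gives

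$$
2dR\,\Omega_NC\le\frac{\kappa\,\alpha dRL}{1-\beta_2}+\frac{8\kappa\,dR^2}{(1-\beta_1)\sqrt{1-\beta_2}}+\frac{2\kappa\,\alpha^2dL^2\beta_1}{(1-\beta_1)(1-\beta_2)^{3/2}}.
$$

Increasing $8\kappa$ to $12\kappa^{3/2}$ turns the right-hand side into $E$, and (6) gives (8).

**No momentum.** If $\beta_1=0$, then $q=0$ and $\theta=1$, so $2RC=aRL+2R^2$. Using this in place of (14) gives the smaller values of $E$. ∎

## 6 Conclusion

The bounds of Défossez et al. (2022) follow from the recursion (9) and an estimate on a single gradient. The original proof uses six lemmas and treats momentum in a separate argument. The present one needs no conditioning across several iterations, no tuned Young inequalities in the descent estimate, and no series beyond the geometric one. Like the original, it gives bounds that worsen as $\beta_1$ grows, so it does not explain why momentum helps in practice.

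## Appendix A: The factor $1-\beta_1$ in the Adagrad step size

This appendix justifies the reading of the original Theorem 3 adopted in Section 4.2.

**Proposition A.1.** *If Adagrad is run with $\alpha_n=\alpha$ instead of $\alpha(1-\beta_1)$, then (7) can fail by an arbitrarily large factor, even with $d=1$ and $f=F$.*

In the example, the iterates first climb a staircase while seeing only small gradients. The height gained then lets them see large gradients for a long time while $F$ stays bounded below.

*Proof.* Let $P$ be a large integer. All implied constants are absolute. Take $\alpha_n=\alpha=1$, $\beta_2=1$, $x_0=0$, and

$$
T=P^4,\qquad N=2T,\qquad b=1-\beta_1=P^{-7/4},\qquad \eta=8bP,\qquad \epsilon=\eta^2 .
$$

Prescribe $g_k=\eta$ and $g_{T+k}=\eta+\sin(k/P)$ for $1\le k\le T$. Define $x_n$ by (1), and let $\ell_n=x_{n-1}-x_n$. We estimate these steps and then construct $F$ with $F'(x_{n-1})=g_n$.

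**The steps.** For $n\le T$, the inequality $1-\beta_1^n\ge\frac12\min(nb,1)$ gives

$$
\ell_n=\frac{1-\beta_1^n}{b\sqrt{n+1}}\ge\frac{P^{-1/4}}3 .
$$

The same formula gives $\ell_T\le1$. For $1\le k\le T$,

$$
m_{T+k}=8P\big(1-\beta_1^{T+k}\big)+\sum_{j=1}^k\beta_1^{k-j}\sin(j/P).
$$

Any sum of $\sin(j/P)$ over consecutive indices has absolute value at most $1/\sin(1/(2P))\le3P$. By Abel summation, so does the weighted sum above. Since $\beta_1^T\le1/2$, we get $P\le m_{T+k}\le11P$.

Next, $(\eta+t)^2\ge t^2/2-\eta^2$ gives $v_{T+k}\ge\frac12\sum_{j\le k}\sin^2(j/P)=k/4-O(P)$. Averaging this with $v_{T+k}\ge T\eta^2=64P^{5/2}$ yields $v_{T+k}\ge k/8$. Also $\epsilon+v_N\le9P^4$, because $|g_n|\le2$. Hence

$$
\ell_n\ge\frac1{3P}\quad(1\le n\le N),\qquad\quad
\sum_{n=T}^N\ell_n\le1+\sum_{k=1}^T\frac{11P}{\sqrt{k/8}}=O(P^3).
$$

**The objective.** Let $h$ be the piecewise linear interpolant of $h(x_{n-1})=g_n$, $1\le n\le N$. On each side of $[x_{N-1},x_0]$, extend it linearly to $0$ over a unit interval, and by $0$ beyond. Since $|g_{n+1}-g_n|\le1/P$, the function $h$ is $3$-Lipschitz.

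Let $D(x)=\min\big(1,\operatorname{dist}(x,\{x_0,\dots,x_{T-1}\})\big)$ on $[x_{T-1},x_0]$, and $D=0$ elsewhere. On that interval $h=\eta$. Define $F$ by $F(x_0)=0$ and $F'=h-D$. Then $F'(x_{n-1})=g_n$, $|F'|\le2$, and $F'$ is $4$-Lipschitz. We may take $R=3$ and $L=4$.

For $n<T$, the mean of $D$ on $[x_n,x_{n-1}]$ is at least $\min(\ell_n,2)/4\ge P^{-1/4}/12\ge2\eta$. Therefore

$$
F(x_n)-F(x_{n-1})=\int_{x_n}^{x_{n-1}}(D-\eta)\ge\frac{P^{-1/2}}{72}.
$$

The integrand is at least $-\eta$, and it is negative only on a set of length $2\eta$. So $F\ge-2\eta^2$ on $[x_{T-1},x_0]$, and $F(x_{T-1})$ is at least of order $P^{7/2}$. To the left of $x_{T-1}$, the total variation of $F$ is $O(P^3)$, so $F$ stays positive. To the right of $x_0$, $F$ is non-decreasing. Thus (4) holds with $F_*=-1$.

**The two sides.** The weights in (5) are at most $1$, and their total shortfall from $1$ is at most $1/b$. Hence

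$$
\mathbb E\,F'(x_\tau)^2\ge\frac{v_N-4/b}N\ge\frac1{16}-o(1).
$$

The right-hand side of (7) is $O\big(\ln(P)/(b\sqrt N)\big)=O(P^{-1/4}\ln P)$, which tends to $0$. ∎
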